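\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\cF}{\mathcal F}
\newcommand{\cR}{\mathcal R}
\newcommand{\bn}{\mathbf n}
\newcommand{\bk}{\mathbf k}
\newcommand{\bb}{\mathbf b}
\newcommand{\ip}[1]{\langle #1\rangle}

\title{Gene flow and the logarithmic limit on demographic inference\\ from frequency spectra}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Terhorst and Song proved a minimax lower bound of order $1/\log s$ for estimating a population size history from the frequency spectrum of $s$ unlinked sites, and asked whether this rate can be attained. We study the question for a fixed class of histories that are known in the recent past, where they may contain a bottleneck, and are bounded and monotone further back. With one population, no estimator is uniformly consistent. With two populations, under mild regularity conditions, the minimax error of the joint spectrum is at least of order $1/\log s$ for every sample size. We show that this bound cannot be improved. Consider a mainland that sends a constant number of migrants to a smaller island of proportional size, with the size ratio and migration parameter known. For almost every migration parameter, the minimax error with $n\le s$ chromosomes from each population has exact order $1/n^2+1/\log s$. We also treat isolation with one-way migration from a mainland of constant size, using two island chromosomes and $n\le s$ mainland chromosomes. The error for the island's history, over a window ending short of the split, has exact order $1/n+1/\sqrt{\log s}$ if migration is present and the ancestral and mainland sizes differ. Otherwise it is bounded away from zero.
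\end{abstract}

\section{Introduction}

Much of what is known about the past sizes of natural populations has been inferred from allele counts at unlinked sites. These counts are summarized by the sample frequency spectrum (SFS) or, when several populations are sampled, by the joint SFS. The joint SFS is widely used to fit models with migration \cite{gutenkunst,jouganous}, but the theory of its accuracy has been developed mostly for a single population.

The benchmark result is due to Terhorst and Song \cite{TS}. They considered histories with a recent bottleneck, behind which the size follows a monotone staircase. Letting the bottleneck deepen with the number $s$ of segregating sites, they showed that every SFS-based estimator has worst-case error at least of order $1/\log s$. They left open whether any estimator achieves this rate. They also expected the bound to extend to several populations, on the grounds that this problem should be no easier than the problem for one.

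We examine both points on a fixed class of bounded monotone histories, with no limit on the number of epochs. For one population, a variant of a construction of Myers, Fefferman and Patterson \cite{MFP} shows that the minimax error does not tend to zero at all. If several populations were never easier than one, there would be nothing more to say. Our main finding is that gene flow can make the problem easier, and that $1/\log s$ is exactly the best rate possible with two populations. It is a lower bound in every regular two-population model. It is attained in a mainland--island model with proportional sizes, for almost every value of the migration parameter, although the mainland taken alone is precisely the population studied in \cite{TS}. About $\sqrt{\log s}$ chromosomes per population are necessary and sufficient for this rate.

We also find the exact rate in the isolation-with-migration model with one-way gene flow at a constant rate. Suppose that just one diploid individual is sampled from the recipient population. Its size history over a window ending short of the split can be estimated at the rate $1/\sqrt{\log s}$, and no faster, provided that the donor is sampled deeply enough and has a constant size different from that of the ancestor.

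Section~\ref{sec:prelim} sets up the model, and Section~\ref{sec:main} states the results. Section~\ref{sec:discuss} relates them to earlier work and describes their limitations. The proofs are in Section~\ref{sec:proofs}.

\section{Preliminaries}\label{sec:prelim}

We use the structured coalescent \cite{notohara} with $d$ populations, or demes. Time $t$ runs backward. Each pair of lineages in deme $\alpha$ coalesces at rate $\rho_\alpha(t)$, the reciprocal of the deme's size, and each lineage moves from $\alpha$ to $\beta$ at rate $m_{\alpha\beta}(t)$. Demes may merge at finitely many fixed times.

A sample is a vector $\bn=(n_1,\dots,n_d)$ with $|\bn|=\sum_\alpha n_\alpha\ge2$. For $\bb\le\bn$ with $\bb\ne\mathbf 0,\bn$, let $\ell_\bb$ be the expected length of the branches that have $b_\alpha$ sampled descendants in each deme $\alpha$. Put $\Lambda=\sum_\bb\ell_\bb$. The expected joint SFS is $\xi_\bb=\ell_\bb/\Lambda$. As in \cite{TS}, ancestral alleles are known and the data are $s\ge2$ independent draws from $\xi$.

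\paragraph{Histories and loss.}
Fix $0<t_I<T$ and $0<h<M$, and a positive step function $\eta_0$ on $[0,t_I)$ with finitely many steps. Let $\cF$ be the set of right-continuous functions $\eta$ that equal $\eta_0$ on $[0,t_I)$, are nondecreasing with values in $[h,M]$ on $[t_I,\infty)$, and are constant on $[T,\infty)$. When $\eta_0$ ends in a bottleneck, $\cF$ contains the bounded staircases of \cite{TS} with this recent history, whatever their number of steps. Members of $\cF$ take values in a fixed interval $[\underline N,\overline N]\subset(0,\infty)$ and have uniformly bounded total variation. Write
\[
R(t)=\int_0^t\frac{du}{\eta(u)},\qquad \tilde\eta=\eta\circ R^{-1},\qquad \tau_I=R(t_I),\qquad \bar T=T/\underline N .
\]
Then $\tau_I$ does not depend on $\eta$, and $\tilde\eta$ is constant on $[\bar T,\infty)$.

A \emph{model} assigns a structured coalescent to each $\eta\in\cF$. Its minimax error is
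\[
\cR(\bn,s)=\inf_{\hat\eta}\sup_{\eta\in\cF}\mathbb E_\eta\|\hat\eta-\eta\|_{1,T},
\qquad \|g\|_{1,T}=\int_0^T|g(t)|\,dt .
\]
Let $H_t(\bk)$ be the expected height of the genealogy of a sample $\bk$ taken at time $t$, with $H_t(\bk)=0$ if $|\bk|=1$. We call a model \emph{regular} if the following hold.
\begin{enumerate}
\item The model does not depend on $\eta$ during $[0,t_I)$, and no merger occurs at $t_I$.
\item Uniformly in $\eta$ and $t$, all rates are bounded above, the coalescence rates are bounded away from zero, and $H_{t_I}(\bk)$ is bounded for $|\bk|=2$.
\item Each $H_{t_I}(\bk)$ is continuous in $\eta$ for the supremum norm.
\end{enumerate}
We call a model \emph{proportional} if it has no mergers, every rate is a constant multiple of $1/\eta(t)$, the coalescence rates are positive, and some deme can be reached from all the others. In such a model the demes change size together and exchange constant numbers of migrants. Proportional models are regular, as is the model of Section~\ref{sec:IM}. Indeed, their tree heights have uniform exponential tails, so continuity follows by coupling the genealogies under two nearby histories.

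\paragraph{Moments.}
The branches lying above every member of a subsample have total length equal to the height of the sample minus the height of the subsample. Hence, for $\mathbf 0\ne\bk\le\bn$,
\begin{equation}\label{eq:mu}
\mu_\bk:=\sum_\bb\xi_\bb\prod_\alpha\frac{\binom{b_\alpha}{k_\alpha}}{\binom{n_\alpha}{k_\alpha}}
=\frac{H_0(\bn)-H_0(\bk)}{\Lambda}.
\end{equation}
Call a polynomial $F=\sum_\bk f_\bk x^\bk$ \emph{admissible} if it vanishes at $(0,\dots,0)$ and at $(1,\dots,1)$. Put
\[
\|F\|=\sum_\bk|f_\bk|,\qquad \ip{F}_t=-\sum_\bk f_\bk H_t(\bk),\qquad \ip F=\ip F_0 .
\]
If $F$ has degree at most $n_\alpha$ in each $x_\alpha$, then \eqref{eq:mu} gives the first identity below. The second follows by inclusion--exclusion.
\begin{equation}\label{eq:bracket}
\ip F=\Lambda\sum_\bk f_\bk\mu_\bk,\qquad
\ell_\bb=\Big\langle\prod_\alpha\binom{n_\alpha}{b_\alpha}x_\alpha^{b_\alpha}(1-x_\alpha)^{n_\alpha-b_\alpha}\Big\rangle .
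\end{equation}
The operator
\[
\mathcal L_t=\sum_\alpha\frac{\rho_\alpha(t)}2x_\alpha(1-x_\alpha)\partial_\alpha^2+\sum_{\alpha,\beta}m_{\alpha\beta}(t)(x_\beta-x_\alpha)\partial_\alpha
\]
acts on the monomials $x^\bk$ as the generator of the lineage counts acts on $\bk$. The backward equation for $H_t$ therefore gives, between mergers, the familiar moment equations (compare \cite{evans,jouganous})
\begin{equation}\label{eq:ode}
-\frac{d}{dt}\ip F_t=\ip{\mathcal L_tF}_t+\sigma(F),\qquad \sigma(F):=\sum_\alpha\partial_\alpha F(\mathbf 0).
\end{equation}
In a proportional model, $\mathcal L_t=\mathcal G/\eta(t)$ for a fixed operator $\mathcal G$. If $F$ is admissible and $\mathcal GF=-\lambda F$ with $\lambda>0$, the bounded solution of \eqref{eq:ode} gives
\begin{equation}\label{eq:laplace}
\ip F=\sigma(F)\int_0^\infty e^{-\lambda\tau}\tilde\eta(\tau)\,d\tau .
\end{equation}

Put $a_l=\binom l2$ and $L=\frac12y(1-y)\partial_y^2$. For $l\ge2$, let $\psi_l(y)$ be $y(1-y)$ times the Gegenbauer polynomial $C^{(3/2)}_{l-2}(1-2y)$, scaled so that $\psi_l'(0)=1$. These are Kimura's eigenfunctions \cite{kimura}. They satisfy
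\begin{equation}\label{eq:psi}
L\psi_l=-a_l\psi_l,\qquad (1-2y)\psi_l=p_l\psi_{l+1}+q_l\psi_{l-1},\qquad
p_l=\frac{l+1}{2l-1},\quad q_l=\frac{l-2}{2l-1}.
\end{equation}
Note that $p_l+q_l=1$ and $q_2=0$. The recurrence gives $\|\psi_l\|\le7^l$.

When two parameter values are compared, a star marks the second. We say that they are \emph{$(\mathbf J,\delta)$-close} if there is an $r>0$ such that
\[
|\ip F-r\ip F^*|\le\delta\|F\|
\]
for every admissible $F$ of degree at most $J_\alpha$ in each $x_\alpha$. The factor $r$ accounts for the normalization of the SFS.

The letters $c$ and $C$ denote positive constants that may change from line to line. They, and the constants implied by $\asymp$, may depend on the model and on $\cF$. They do not depend on $\bn$, $s$, $\mathbf J$ or the individual histories.

\section{Main Results}\label{sec:main}

\subsection{A single population}

Our baseline adapts the argument of \cite{MFP} to monotone histories.

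\begin{proposition}\label{prop:one}
Let $d=1$ and $\rho_1=1/\eta$. There are two distinct members of $\cF$ with the same expected SFS for every sample size. Consequently $\cR(n,s)\ge c$ for all $n$ and $s$.
\end{proposition}

\subsection{Lower bounds for several populations}

\begin{theorem}\label{thm:lower}
For a regular model with $d$ demes, the following hold for all $\bn$ and $s$.
\begin{enumerate}
\item[(a)] $\displaystyle\cR(\bn,s)\ge c\Big[\prod_\alpha\frac1{n_\alpha+1}+\frac1{(\log s)^{d/2}}\Big]$.
\item[(b)] If the model is proportional, then $\cR(\bn,s)\ge c/\log s$.
\item[(c)] If $d=2$ and no lineage can enter deme $1$ during $[0,t_I)$, then
$\cR(\bn,s)\ge c/\big((n_1+1)\sqrt{\log s}\big)$.
\end{enumerate}
\end{theorem}

In particular, the error is at least $c/\log s$ in every regular two-population model. Migration may run in both directions and vary over time. The class $\cF$ does not change with $s$ and need not contain a bottleneck.

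\subsection{A model that attains the rate $1/\log s$}

Fix $\kappa>1$ and $\gamma>0$. In the \emph{mainland--island model}, deme $2$ (the mainland) has size $\eta(t)$ and deme $1$ (the island) has size $\eta(t)/\kappa$. Island lineages move to the mainland at rate $\gamma/\eta(t)$, and there is no other migration. The constants $\kappa$ and $\gamma$ are known. A sample from the mainland alone follows the model of Proposition~\ref{prop:one}. The joint spectrum, however, satisfies a stability estimate.

\begin{lemma}\label{lem:stabMI}
For every $\kappa>1$ and Lebesgue-almost every $\gamma>0$, there is a constant $C_1$ with the following property. If $J\ge2$ and $\eta,\eta^*\in\cF$ are $\big((J,J),e^{-C_1J^2}\big)$-close in the mainland--island model, then $\|\eta-\eta^*\|_{1,T}\le C/J^2$.
\end{lemma}

\begin{theorem}\label{thm:MI}
For every $\kappa>1$ and almost every $\gamma>0$, the mainland--island model satisfies
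\[
\cR\big((n,n),s\big)\asymp\frac1{n^2}+\frac1{\log s},\qquad 2\le n\le s .
\]
\end{theorem}

Thus Theorem~\ref{thm:lower}(b) is sharp, and both terms of Theorem~\ref{thm:lower}(a) are sharp when $d=2$.

\subsection{Isolation with migration}\label{sec:IM}

We next consider the isolation-with-migration (IM) model \cite{NW} with gene flow in one direction. Deme $1$ (the island) has size $\eta(t)$, and deme $2$ (the mainland) has constant size $1$, which fixes the unit of time. Island lineages move to the mainland at a constant rate $m\ge0$. At a time $T_0>T$ the demes merge into an ancestral population of constant size $N_A>0$. Write $\vartheta=(m,N_A,T_0)$, and let
\[
U=\{\vartheta: m>0,\ N_A\ne1,\ T_0>T\}.
\]

\begin{lemma}\label{lem:stabIM}
For every compact $V\subset U$ there is a constant $C_1$ with the following property. If $J\ge2$ and $(\eta,\vartheta),(\eta^*,\vartheta^*)\in\cF\times V$ are $\big((2,J),e^{-C_1J^2}\big)$-close in the IM model, then $\|\eta-\eta^*\|_{1,T}\le C/J$.
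\end{lemma}

\begin{theorem}\label{thm:IM}
If $\vartheta\in U$, then the IM model satisfies
\[
\cR\big((2,n),s\big)\asymp\frac1n+\frac1{\sqrt{\log s}},\qquad 2\le n\le s .
\]
The same holds if $\vartheta$ is unknown and the supremum defining $\cR$ also runs over a nonempty compact set $V\subset U$. If instead $m=0$ or $N_A=1$, then $\cR((2,n),s)\ge c$ for all $n$ and $s$.
\end{theorem}

The proof also shows that exact data determine the history without any assumption on its shape.

\begin{corollary}\label{cor:ident}
Fix $\vartheta\in U$. Among measurable island histories bounded away from zero, the expected spectra of the samples $(2,n)$, $n\ge2$, determine $\eta$ almost everywhere on $[0,T_0]$.
\end{corollary}

\section{Discussion}\label{sec:discuss}

The closest earlier work is \cite{TS}, from which we take the sampling model, the loss and the shape of the histories. Theorem~\ref{thm:lower} confirms, for two populations, the expectation stated there that the bound $1/\log s$ persists. Proposition~\ref{prop:one} and Theorem~\ref{thm:MI} show that the comparison with a single population can nevertheless fail under gene flow. The same history of the same mainland cannot be estimated uniformly consistently from its own spectrum, but can be from the joint spectrum.

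For one population, Myers \emph{et al.}\ \cite{MFP} established non-identifiability, and Bhaskar and Song \cite{BS} recovered identifiability for piecewise-defined families with a bounded number of pieces. Baharian and Gravel \cite{BG} gave plausible histories with nearly equal spectra, and Rosen \emph{et al.}\ \cite{rosen} explained the instability of fitted histories geometrically. Limits on inference from coalescence times appear in \cite{KMRR,JP}, and in \cite{KKMMR} for several subpopulations. Legried and Terhorst \cite{LT} obtained rates for parametric inference in two-island and IM models. We know of no earlier matching minimax bounds for a nonparametric size history estimated from a joint spectrum.

The role of migration can be seen from \eqref{eq:laplace}. As observed in \cite{MFP}, one population reveals a Laplace transform only at the points $a_l$. Since $\sum1/a_l<\infty$, these values do not determine the history. In the mainland--island model, a mutation can drift in both demes, and the transform is seen at a two-parameter family of points $\kappa a_i+\gamma i+a_j$. In the IM model, the mainland is still relaxing from its change of size at the split. This brings in the differences $a_j-a_{j-2}=2j-3$, whose reciprocals have a divergent sum. An ancient change in the size of one population thus makes the later history of its neighbor visible.

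Several of our tools are borrowed. The use of the Borsuk--Ulam theorem follows the theory of nonlinear widths \cite{DHM}. Counting the measurements that exceed the noise level is a known route to logarithmic instability in inverse problems \cite{mandache}. Lemma~\ref{lem:interp} below is a quantitative form of the Blaschke product proof of M\"untz's theorem \cite[Chapter 15]{rudin}.

The upper bounds describe what is possible in principle. Their constants are very large, and we do not propose the estimators for practical use. Theorem~\ref{thm:MI} concerns a special model with known $\kappa$ and $\gamma$, and it omits a null set of values of $\gamma$. Theorem~\ref{thm:IM} has no exceptional set and allows unknown parameters, but it needs a donor of constant size.

Two questions remain. For the IM model with both sample sizes between $\sqrt{\log s}$ and $s$, our proofs place the error between $c/\log s$ and $C/\sqrt{\log s}$, and we do not know its exact order. We also do not know whether a regular model with three or more demes can beat $1/\log s$. By Theorem~\ref{thm:lower}(b), such a model could not be proportional.

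\section{Proofs}\label{sec:proofs}

\subsection{Lower bounds}

\begin{proof}[Proof of Proposition~\ref{prop:one}]
The $\psi_l$ span the admissible polynomials in one variable. By \eqref{eq:bracket} and \eqref{eq:laplace}, the SFS therefore depends only on the Laplace transform of $\tilde\eta$ at the points $a_l$.

Let $\eta\in\cF$ increase linearly from $h$ to $M$ on $[t_I,T]$. Then $\tilde\eta'\ge c$ on $(\tau_I,R(T))$. Choose a nonzero real Gevrey bump function $\chi$, compactly supported in this interval, whose Fourier transform is $O(e^{-|\nu|^{2/3}})$. The entire function
\[
P(z)=z\prod_{l\ge2}(1-z/a_l)
\]
is $O(e^{C\sqrt{|z|}})$. By the Paley--Wiener theorem, $P(z)\int\chi(\tau)e^{-z\tau}d\tau$ is the Laplace transform of a smooth real function $f\ne0$ with compact support in the same interval.

For small $\epsilon>0$, the function $\tilde\eta+\epsilon f$ is still increasing there. Since $\int f=0$, the interval still corresponds to $(t_I,T)$ in real time. So $\tilde\eta+\epsilon f$ arises from a second member of $\cF$, and its Laplace transform agrees with that of $\tilde\eta$ at every $a_l$.
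\end{proof}

Theorem~\ref{thm:lower} rests on two lemmas. Let $\mathbf Z$ be the vector counting the ancestors of the sample in each deme at time $t_I$.

\begin{lemma}\label{lem:anc}
In a regular model, $\mathbb P(|\mathbf Z|\ge k)\le Ce^{-ck^2}$ for all $k$. Moreover $H_0(\bn)\le C$ and $c\le\Lambda\le C\log|\bn|$.
\end{lemma}

\begin{proof}
When $k\ge2d$ lineages are present, at least $(k^2/d-k)/2\ge k^2/(4d)$ pairs share a deme. So the total coalescence rate is at least $c_0k^2$ for a constant $c_0>0$. The time needed to fall below $k$ lineages is thus dominated by a sum of independent exponential variables with rates $c_0l^2$, $l\ge k$. Chernoff's bound with parameter $c_0k^2/2$ gives
\[
\mathbb P(|\mathbf Z|\ge k)\le e^{-c_0k^2t_I/2}\prod_{l\ge k}\Big(1-\frac{k^2}{2l^2}\Big)^{-1}\le e^{2k-c_0k^2t_I/2}.
\]
The height of a tree with $k$ leaves is at most a sum of $k-1$ pairwise coalescence times. Hence $H_{t_I}(\bk)\le C|\bk|$, and $H_0(\bn)\le t_I+C\,\mathbb E|\mathbf Z|\le C$. It follows that
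\[
\Lambda\le2d\,H_0(\bn)+\sum_{2d\le k\le|\bn|}\frac{k}{c_0k^2}\le C\log|\bn| .
\]
Finally, $\Lambda$ is at least the expected coalescence time of one pair. This is bounded below because the coalescence rates are bounded above.
\end{proof}

\begin{lemma}\label{lem:BU}
Let $\Theta:\cF\to\mathbb R^D$ be continuous for the supremum norm. There are step functions $\eta,\eta^*\in\cF$, both equal to $M$ on $[T,\infty)$, such that
\[
\Theta(\eta)=\Theta(\eta^*),\qquad \|\eta-\eta^*\|_{1,T}=\frac{(M-h)(T-t_I)}{2D+2}.
\]
\end{lemma}

\begin{proof}
Put $w=(T-t_I)/(2D+2)$ and $u_k=t_I+kw$. For $v=(v_0,\dots,v_D)$ with $\sum|v_k|=M-h$, define $\eta_v\in\cF$ by
\[
\eta_v(t)=h+\sum_{k=0}^D\big(v_k^+\mathbf 1\{t\ge u_{2k}\}+v_k^-\mathbf 1\{t\ge u_{2k+1}\}\big),\qquad t\ge t_I .
\]
The map $v\mapsto\Theta(\eta_v)$ is continuous from a $D$-dimensional sphere to $\mathbb R^D$. By the Borsuk--Ulam theorem, $\Theta(\eta_v)=\Theta(\eta_{-v})$ for some $v$. The difference $\eta_v-\eta_{-v}=\sum_kv_k\mathbf 1_{[u_{2k},u_{2k+1})}$ has norm $(M-h)w$.
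\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
The total variation distance between $\xi$ and $\xi^*$ is at most $\Lambda^{-1}\sum_\bb|\ell_\bb-\ell^*_\bb|$. Le Cam's two-point bound and Lemma~\ref{lem:anc} therefore give
\begin{equation}\label{eq:lecam}
\cR(\bn,s)\ge\frac12\|\eta-\eta^*\|_{1,T}\Big(1-Cs\sum_\bb|\ell_\bb-\ell_\bb^*|\Big).
\end{equation}
By the Markov property at $t_I$, each $H_0(\bk)$ is continuous in $\eta$, and hence so is each $\ell_\bb$. Applying Lemma~\ref{lem:BU} to $\Theta=(\ell_\bb)_\bb$ yields the first term in (a).

For the other bounds, let $\Delta(\bk)$ be the value of $\sum_\bb|\ell_\bb-\ell^*_\bb|$ for a sample $\bk$ taken at time $t_I$. Then $\Delta(\bk)\le C|\bk|^2$. The genealogy before $t_I$ has the same law under both histories. Given $\mathbf Z$, exchangeability shows that an older branch with prescribed numbers of descendants at time $t_I$ lies above a uniformly chosen set of that many ancestors in each deme. Its present-day descendant counts are thus obtained by a Markov kernel that does not depend on $\eta$. It follows that, for any $K\ge2$,
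\begin{equation}\label{eq:trunc}
\sum_\bb|\ell_\bb-\ell_\bb^*|\le\mathbb E\Delta(\mathbf Z)\le\max_{|\bk|\le K}\Delta(\bk)+Ce^{-cK^2},
\end{equation}
where the maximum runs over possible values of $\mathbf Z$.

Take $K=\lceil C_2\sqrt{\log s}\,\rceil$ with $C_2$ large. Apply Lemma~\ref{lem:BU} to the heights $H_{t_I}(\bk)$ with $|\bk|\le K$, of which there are at most $(K+1)^d$. By \eqref{eq:bracket}, the maximum in \eqref{eq:trunc} vanishes for the resulting pair. The last factor in \eqref{eq:lecam} is then at least $1/2$, which completes the proof of (a). In case (c), only the heights with $k_1\le n_1$ are needed, and there are at most $(n_1+1)(K+1)$ of them.

For (b), let $Q$ be the generator of the lineage counts on the time scale $\tau=R(t)$, restricted to the states with $2\le|\bk|\le K$. In the maximum norm, $\|Q\|\le CK^2$ and $e^{\tau Q}$ is a contraction. Apply Lemma~\ref{lem:BU} to the functionals
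\[
\int_{\tau_I}^{\bar T}\tau^k\tilde\eta(\tau)\,d\tau=\int_{t_I}^\infty R(t)^k\,\mathbf 1\{R(t)\le\bar T\}\,dt,\qquad 0\le k<D,
\]
which are continuous by dominated convergence. The resulting histories satisfy $\tilde\eta=\tilde\eta^*=M$ beyond $\bar T$, so
\[
H_{t_I}(\bk)-H^*_{t_I}(\bk)=\int_{\tau_I}^{\bar T}(\tilde\eta-\tilde\eta^*)(\tau)\,\big(e^{(\tau-\tau_I)Q}\mathbf 1\big)(\bk)\,d\tau .
\]
The first $D$ terms of the Taylor series of the exponential contribute nothing. The remainder contributes at most $C(\bar T\|Q\|)^D/D!$, which is at most $Ce^{-K^2}$ when $D$ is a large multiple of $K^2$. For a sample $\bk$, the norms of the polynomials in the second identity of \eqref{eq:bracket} sum to at most $3^{|\bk|}$. Hence $\Delta(\bk)\le C3^Ke^{-K^2}$ for $|\bk|\le K$. Now \eqref{eq:lecam} and \eqref{eq:trunc} give $\cR(\bn,s)\ge c/D\ge c/\log s$.
\end{proof}

\subsection{Analytic tools for the upper bounds}

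For a finite set $E\subset(0,\infty)$, put
\[
\Pi(E)=\sum_{\lambda\in E}\ \prod_{\lambda'\in E\setminus\{\lambda\}}\frac{\lambda+\lambda'}{|\lambda-\lambda'|}.
\]

\begin{lemma}\label{lem:interp}
For every $B\ge1$ there is an $A\ge1$ with the following property. Let $\Phi$ be entire with $|\Phi(z)|\le B(1+|z|)^2e^{B|\Re z|}$. Let $\omega\ge1$, and let $E\subset[\omega,\infty)$ be finite. If
\[
\sum_{\lambda\in E}\frac1\lambda\ge A\qquad\text{and}\qquad \Pi(E)\max_{\lambda\in E}|\Phi(\lambda)|\le e^{-A\omega},
\]
then $|\Phi(z)|\le e^{-\omega}$ for $|z|\le\omega/2$.
\end{lemma}

\begin{proof}
On the half-plane $\Re z\ge0$, the function $\Phi_1(z)=\Phi(z)e^{-Bz}(1+z)^{-2}$ is bounded by $2B$. Let $P(z)=\prod_{\lambda\in E}(\lambda-z)/(\lambda+z)$, and let $P_\lambda$ be the same product with the factor at $\lambda$ omitted. The function
\[
\Phi_2(z)=\sum_{\lambda\in E}\Phi_1(\lambda)\frac{P_\lambda(z)}{P_\lambda(\lambda)}
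\]
agrees with $\Phi_1$ on $E$ and is bounded by $e^{-A\omega}$ on the half-plane. Since $|P|=1$ on the imaginary axis, the maximum principle for bounded functions gives $|\Phi_1-\Phi_2|\le(2B+1)|P|$.

On the arc $|z|=\omega$, $|\arg z|\le\pi/3$, we have
\[
\Big|\frac{\lambda-z}{\lambda+z}\Big|^2=1-\frac{4\lambda\Re z}{|\lambda+z|^2}\le e^{-\omega/(2\lambda)},
\]
so $|P|\le e^{-A\omega/4}$ there. Thus, for some $B_1$ depending only on $B$, we have $\log|\Phi|\le B_1\omega$ on the circle $|z|=\omega$ and $\log|\Phi|\le(B_1-A/4)\omega$ on the arc. Seen from any point with $|z|\le\omega/2$, the arc has harmonic measure at least $1/9$. By subharmonicity, $\log|\Phi(z)|\le(B_1-A/36)\omega$. Take $A=36(B_1+1)$.
\end{proof}

We also fix a real, even Schwartz function $\varphi$ with $\int\varphi=1$ whose Fourier transform $\hat\varphi$ is supported in $[-1/8,1/8]$. Put $\varphi_\omega(u)=\omega\varphi(\omega u)$. Translating a function $g$ by $v$ changes it by at most $|v|\operatorname{Var}(g)$ in $L^1(\mathbb R)$, where $\operatorname{Var}$ denotes total variation. Hence
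\begin{equation}\label{eq:jackson}
\|g-g*\varphi_\omega\|_{L^1(\mathbb R)}\le C\operatorname{Var}(g)/\omega .
\end{equation}
In proving Lemmas~\ref{lem:stabMI} and~\ref{lem:stabIM}, we write $x,y$ for $x_1,x_2$ and put $\delta=e^{-C_1J^2}$. We may assume that $J$ is large, because $\cF$ is bounded.

\subsection{The mainland--island model}

\begin{proof}[Proof of Lemma~\ref{lem:stabMI}]
Here $\mathcal G=\frac\kappa2x(1-x)\partial_x^2+\gamma(y-x)\partial_x+L$. Put
\[
\lambda_{ij}=\kappa a_i+\gamma i+a_j,\qquad \theta=\min\{1,(\kappa-1)/4\}.
\]
We say that $(i,j)$ lies in the \emph{cone} if $2\le j\le\theta i$.

\medskip\noindent\emph{Step 1: eigenfunctions.}
Fix a positive integer $\gamma_0$, and allow $\gamma$ to be complex with $|\gamma|\le6\gamma_0$. For $(i,j)$ in the cone, we seek $\Psi_{ij}=\sum_{k=0}^ix^kg_k(y)$ with $g_i=\psi_j$ and $\mathcal G\Psi_{ij}=-\lambda_{ij}\Psi_{ij}$. Comparing powers of $x$ gives
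\begin{equation}\label{eq:rec}
(\lambda_{ij}-\kappa a_k-\gamma k+L)\,g_k=-\big(\kappa a_{k+1}+\gamma(k+1)y\big)g_{k+1},\qquad 0\le k<i .
\end{equation}
We solve for $g_k$ in the span of $\psi_2,\dots,\psi_{j+i-k}$, which by \eqref{eq:psi} and induction contains the right side. The operator on the left multiplies $\psi_l$ by $\lambda_{ij}-\lambda_{kl}$. With $v=i-k\in[1,i]$ and $l\le j+v$, we have
\[
\Re(\lambda_{ij}-\lambda_{kl})\ge v\Big[\frac{\kappa(2i-v-1)}2-\frac{2j+v-1}2-|\gamma|\Big]
\ge v\Big[\frac{(\kappa-1)(i-1)}2-j-|\gamma|\Big]\ge1
\]
once $i$ is large. So $\Psi_{ij}$ exists and is holomorphic in $\gamma$. It is admissible, of degree $i$ in $x$ and at most $2i$ in $y$.

By \eqref{eq:psi}, multiplication by $y$ does not increase the $\ell^1$ norm of the coefficients in the basis $(\psi_l)$. Each step of \eqref{eq:rec} therefore multiplies that norm by at most $Ci^2$, and $\|\Psi_{ij}\|\le e^{Ci\log i}$.

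\medskip\noindent\emph{Step 2: the weights.}
Put $\sigma_{ij}=\sigma(\Psi_{ij})=g_0'(0)$. The last step of \eqref{eq:rec} reads
\[
g_0=-\gamma(\lambda_{ij}+L)^{-1}(yg_1).
\]
Hence $W_{ij}(\gamma)=\sigma_{ij}/\gamma$ is holomorphic and bounded by $e^{Ci\log i}$ on the disc. At $\gamma=0$ we have $g_1=\pi_i\psi_j$, where
\[
|\pi_i|=\prod_{k=1}^{i-1}\frac{a_{k+1}}{a_i-a_k}\ge i^{-2i}.
\]
Using \eqref{eq:psi}, we obtain
\[
W_{ij}(0)=\frac{\pi_i}2\Big[\frac{p_j}{\kappa a_i-j}+\frac{q_j}{\kappa a_i+j-1}-\frac1{\kappa a_i}\Big].
\]
Since $jp_j-(j-1)q_j=2$, Jensen's inequality bounds the bracket below by
\[
\frac1{\kappa a_i-2}-\frac1{\kappa a_i}\ge\frac2{(\kappa a_i)^2}.
\]
Thus $|W_{ij}(0)|\ge e^{-Ci\log i}$.

We now use Cartan's minimum modulus estimate \cite[Chapter I, Theorem 11]{levin}. It states the following. Let $g$ be holomorphic on $|z|\le2e\gamma_0$ with $g(0)=1$ and maximum modulus $M_g$, and let $0<\epsilon<1$. Then
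\[
\log|g(z)|\ge-\Big(2+\log\frac{3e}{2\epsilon}\Big)\log M_g
\]
for $|z|\le\gamma_0$, outside discs whose radii sum to at most $4\epsilon\gamma_0$.

Apply this to $W_{ij}/W_{ij}(0)$ with $\epsilon=i^{-3}$. It gives $|W_{ij}(\gamma)|\ge e^{-Ci\log^2i}$ for all $\gamma\in(0,\gamma_0)$ outside a set of measure $Ci^{-3}$. These measures are summable over the cone.

Next let $(i,j)\ne(i',j')$ lie in the cone, with $i'\le i$. If $i'=i$, then $|\lambda_{ij}-\lambda_{i'j'}|\ge1$. Otherwise the difference is affine in $\gamma$ with slope at least $1$, so it has modulus below $i^{-5}$ only on a set of measure at most $2i^{-5}$. For each $i$ there are at most $i^3$ choices of $(j,i',j')$, so these measures are also summable.

Apply the Borel--Cantelli lemma and let $\gamma_0$ range over the positive integers. For almost every $\gamma>0$, all such pairs with $i$ sufficiently large satisfy
\begin{equation}\label{eq:good}
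|\sigma_{ij}|\ge e^{-i^2},\qquad \|\Psi_{ij}\|\le e^{i^2},\qquad |\lambda_{ij}-\lambda_{i'j'}|\ge i^{-5}.
\end{equation}
Fix such a $\gamma$.

\medskip\noindent\emph{Step 3: continuation.}
Let $r$ be the factor in the definition of closeness. Since $\ip{\psi_2(y)}\in[\underline N,\overline N]$ for both histories, we have $r\le C$. Put $f=\tilde\eta-r\tilde\eta^*$ on $[0,\infty)$ and $f=0$ elsewhere. The measure $df$ is supported in $[0,\bar T]$ and has total variation at most $C$. So
\[
\Phi(z)=\int e^{-z\tau}\,df(\tau)
\]
satisfies the growth condition of Lemma~\ref{lem:interp} with a fixed $B$. Let $A$ be the corresponding constant. For a small $\epsilon>0$, define
\[
E=\{\lambda_{ij}:(i,j)\text{ in the cone},\ \epsilon J\le i\le J/2\},\qquad \omega=\epsilon^2J^2/4 .
\]
In the cone, $i^2/4\le\lambda_{ij}\le Ci^2$. Hence $E\subset[\omega,\infty)$. Its listed elements are distinct by \eqref{eq:good}, so
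\[
\sum_{\lambda\in E}\frac1\lambda\ge c\sum_{\epsilon J\le i\le J/2}\frac1i
\]
for large $J$, with $c$ independent of $\epsilon$. Fix $\epsilon$ so that this is at least $A$ for all large $J$.

To bound $\Pi(E)$, fix $\lambda\in E$ and an index $j$. The elements of $E$ with this $j$ are spaced at least $\epsilon J$ apart. On either side of $\lambda$, the nearest one is at distance at least $J^{-5}$, and the $k$th one beyond it is at distance at least $k\epsilon J$. Every numerator $\lambda+\lambda'$ is at most $CJ^2$. So each side contributes a factor of at most
\[
CJ^7\max_{k\ge0}\frac{(CJ)^k}{k!}\le e^{CJ}.
\]
There are at most $J$ values of $j$, and $|E|\le J^2$. Hence $\Pi(E)\le e^{CJ^2}$.

By \eqref{eq:laplace} and \eqref{eq:good}, each $\lambda_{ij}\in E$ satisfies
\[
|\Phi(\lambda_{ij})|=\frac{\lambda_{ij}}{|\sigma_{ij}|}\,\big|\ip{\Psi_{ij}}-r\ip{\Psi_{ij}}^*\big|\le e^{CJ^2}\delta .
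\]
If $C_1$ is large, Lemma~\ref{lem:interp} gives $|\Phi(z)|\le e^{-\omega}$ for $|z|\le\omega/2$.

\medskip\noindent\emph{Step 4: recovering the history.}
By Fourier inversion, $|(f*\varphi_\omega)'|\le C\omega e^{-\omega}$ everywhere. Also $|(f*\varphi_\omega)(-1)|\le C/\omega$, because $f$ is bounded and vanishes on $(-\infty,0)$. With \eqref{eq:jackson}, this gives $\int_0^{\bar T}|f|\le C/\omega$. On $[0,\tau_I)$ we have $f=(1-r)\tilde\eta$, so $|1-r|\le C/\omega$. Therefore
\[
\Delta:=\int_0^{\bar T}|\tilde\eta-\tilde\eta^*|\,d\tau\le C/\omega .
\]
The real times $t(\tau)=\int_0^\tau\tilde\eta$ and $t^*(\tau)=\int_0^\tau\tilde\eta^*$ differ by at most $\Delta$ on $[0,\bar T]$. Changing variables, we find
\[
\|\eta-\eta^*\|_{1,T}\le\overline N\Delta+\overline N\int_0^{\bar T}\big|\eta^*(t^*(\tau))-\eta^*(t(\tau))\big|\,d\tau .
\]
The integrand is at most the variation of $\eta^*$ on $[t(\tau)-\Delta,t(\tau)+\Delta]\cap[0,\infty)$. By Fubini's theorem, the integral is at most $2\Delta\operatorname{Var}(\eta^*)/\underline N$. Thus $\|\eta-\eta^*\|_{1,T}\le C/\omega\le C/J^2$.
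\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:MI}]
The lower bound is Theorem~\ref{thm:lower}(a). For the upper bound we may assume that $s$ is large. Put
\[
J=\min\Big\{n,\Big\lfloor\sqrt{(\log s)/(4C_1)}\Big\rfloor\Big\},\qquad \mathbf J=(J,J).
\]
Let $\hat\mu_\bk$ be the sum in \eqref{eq:mu} with the empirical SFS in place of $\xi$. Choose $\hat\eta\in\cF$ to minimize
\[
\max_{\mathbf 0\ne\bk\le\mathbf J}|\hat\mu_\bk-\mu_\bk(\hat\eta)|
\]
to within $s^{-1/3}$.

Each $\hat\mu_\bk$ is an average of $s$ independent variables in $[0,1]$. By Hoeffding's inequality, all of these averages are within $s^{-1/3}$ of their means, except with probability at most $2(J+1)^2e^{-2s^{1/3}}$. When they are, $|\mu_\bk(\eta)-\mu_\bk(\hat\eta)|\le3s^{-1/3}$ for all $\mathbf 0\ne\bk\le\mathbf J$.

By \eqref{eq:bracket}, with $r=\Lambda(\eta)/\Lambda(\hat\eta)$, the histories $\eta$ and $\hat\eta$ are then $(\mathbf J,3\Lambda s^{-1/3})$-close. Since $|\bn|\le2s$, Lemma~\ref{lem:anc} gives
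\[
3\Lambda s^{-1/3}\le s^{-1/4}\le e^{-C_1J^2}.
\]
Lemma~\ref{lem:stabMI} now bounds the loss by $C/J^2$. The loss is always bounded, so the exceptional event contributes a negligible amount.
\end{proof}

\subsection{The isolation-with-migration model}

\begin{proof}[Proof of Lemma~\ref{lem:stabIM}]
All constants in this proof are uniform over $V$.

\medskip\noindent\emph{Step 1: an exact formula.}
This step holds for all $m\ge0$ and $N_A>0$. Let $u=T_0-t$ be the time elapsed since the split. Regard
\[
c_l=\ip{\psi_l(y)}_t,\quad g_l=\ip{y\psi_l(y)}_t,\quad v_l=\ip{x\psi_l(y)}_t,\quad w_l=\ip{x(1-x)\psi_l(y)}_t
\]
as functions of $u\in[0,T_0]$. Their values at $u=0$ are found by setting $x=y$ and evaluating in the ancestral population.

By \eqref{eq:ode}, $c_l'=1-a_lc_l$, with $c_l(0)=N_A/a_l$. Hence $a_lc_l=1+(N_A-1)e^{-a_lu}$. For $l\ge3$ we have
\[
2g_l=c_l-p_lc_{l+1}-q_lc_{l-1},\qquad
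\frac{p_l}{a_{l+1}}=\frac2{l(2l-1)},\qquad \frac{q_l}{a_{l-1}}=\frac2{(l-1)(2l-1)} .
\]
The last two numbers sum to $1/a_l$, so the constant terms cancel and
\[
g_l(u)=-\frac{N_A-1}{2l-1}\,e^{-a_lu}\,\Gamma_l(u),\qquad
\Gamma_z(u):=\int_0^u\big(e^{(z-1)v}-e^{-zv}\big)\,dv .
\]
Next, $v_l'=-(a_l+m)v_l+mg_l$, and $v_l(0)=g_l(0)=0$ for $l\ge3$. Thus
\[
v_l(u)=-\frac{N_A-1}{2l-1}\,e^{-a_lu}\,(\mathsf M\Gamma_l)(u),\qquad
(\mathsf Mg)(u):=\int_0^ume^{-m(u-v)}g(v)\,dv .
\]
Finally, the identity $(y-x)(1-2x)=y+x(1-2y)-2x(1-x)$ gives
\[
w_j'=-\Big(\frac1{\eta(T_0-u)}+2m+a_j\Big)w_j+m\big(g_j+p_jv_{j+1}+q_jv_{j-1}\big).
\]
For $j\ge4$, the initial value $w_j(0)$ is a linear combination of $g_{j-1}(0)$, $g_j(0)$ and $g_{j+1}(0)$, and so it is zero. Define
\begin{align*}
S(u)&=\exp\{-R(T_0-u)-2m(T_0-u)\},\\
k_z(u)&=(2z+1)(2z-3)\,\Gamma_z(u)+(z+1)(2z-3)\,e^{-zu}(\mathsf M\Gamma_{z+1})(u)\\
&\qquad+(z-2)(2z+1)\,e^{(z-1)u}(\mathsf M\Gamma_{z-1})(u).
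\end{align*}
Solving for $w_j$ at $u=T_0$, we obtain, for $j\ge4$,
\begin{equation}\label{eq:exact}
\ip{x(1-x)\psi_j(y)}=-\frac{m(N_A-1)\,e^{-a_jT_0}}{(2j-3)(2j-1)(2j+1)}\int_0^{T_0}S(u)k_j(u)\,du .
\end{equation}
The history $\eta$ enters only through $S$.

\medskip\noindent\emph{Step 2: removing the parameter $\vartheta$.}
The vector
\[
\Xi(\vartheta)=\frac{\big(\ip{\psi_3(y)},\ \ip{\psi_4(y)},\ \ip{x+y-2xy}\big)}{\ip{\psi_2(y)}}
\]
involves at most one island lineage, so it does not depend on $\eta$. It is real analytic on $U$, and we claim that it is injective there.

If the first two coordinates agree at $\vartheta$ and $\vartheta^*$, then for some $r_0>0$ the function
\[
a\longmapsto1+(N_A-1)e^{-aT_0}-r_0\big(1+(N_A^*-1)e^{-aT_0^*}\big)
\]
vanishes at $a=1,3,6$. A nonzero real exponential sum with at most three terms has at most two real zeros. Hence $r_0=1$, $N_A=N_A^*$ and $T_0=T_0^*$. The numerator of the third coordinate is $2H_0(1,1)$. This is strictly decreasing in $m$, because earlier migration raises the coalescence hazard of the pair. So $m=m^*$, which proves the claim.

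The {\L}ojasiewicz inequality \cite{BM} states that, on a compact set, the distance to the zero set of a real analytic function $g$ is at most $C|g|^{\epsilon}$ for some $\epsilon>0$. Apply it to $|\Xi(\vartheta)-\Xi(\vartheta^*)|^2$ on $V\times V\subset U\times U$. Closeness gives $|\Xi(\vartheta)-\Xi(\vartheta^*)|\le C\delta$, so
\[
|\vartheta-\vartheta^*|\le C\delta^{\epsilon_0}
\]
for a fixed $\epsilon_0\in(0,1]$. Taking $F=\psi_2(y)$ in the definition of closeness then gives $|r-1|\le C\delta^{\epsilon_0}$.

The polynomial in \eqref{eq:exact} has norm at most $2\cdot7^j$, and all expected heights are bounded. After the substitution $t=T_0-u$, the right side of \eqref{eq:exact} is seen to have derivatives in $\vartheta$ bounded by $e^{Cj}$ on the convex hull of $V$. Hence, for $4\le j\le J$, its values at $(\eta,\vartheta)$ and $(\eta^*,\vartheta)$ differ by at most $e^{Cj}\delta^{\epsilon_0}$.

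From now on, form both $S$ and $S^*$ with the same $\vartheta$. Put $f=S-S^*$ on $[0,T_0]$ and $f=0$ elsewhere, so that $|f|\le1$. Define the entire functions
\[
\Phi(z)=\int_0^{T_0}f(u)k_z(u)\,du,\qquad G(\zeta)=\int_0^{T_0}f(u)e^{\zeta u}\,du .
\]
Since $|m(N_A-1)|\ge c$ on $V$, we have shown that $|\Phi(j)|\le e^{CJ^2}\delta^{\epsilon_0}$ for $4\le j\le J$.

\medskip\noindent\emph{Step 3: a growth bound for $G$.}
The definition of $k_z$ gives $|\Phi(z)|\le C(1+|z|)^2e^{2T_0|\Re z|}$. Let $A$ be the corresponding constant in Lemma~\ref{lem:interp}. Put $\omega=e^{-A-1}J$, and let $E$ be the set of integers in $[\omega,J]$. For large $J$ we have $\omega\ge64$ and $\sum_{\lambda\in E}1/\lambda\ge A$. With $N=|E|-1$,
\[
\Pi(E)\le\sum_{k=0}^N\frac{(2J)^N}{k!\,(N-k)!}=\frac{(4J)^N}{N!}\le e^{4J}.
\]
If $C_1$ is large, the lemma yields $|\Phi(z)|\le1$ for $|z|\le\omega/2$.

For $\Re z\ge m+3$, expand $k_z$ in exponentials using
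\[
\Gamma_z(u)=\frac{e^{(z-1)u}-1}{z-1}+\frac{e^{-zu}-1}{z},\qquad
(\mathsf Me^{\zeta\,\cdot})(u)=\frac m{m+\zeta}\big(e^{\zeta u}-e^{-mu}\big).
\]
Every denominator that occurs is bounded away from zero. The only exponents with positive real part are $2z-3$, $z-1$ and $z-1-m$. Uniformly in $u\in[0,T_0]$, we get
\[
k_z(u)=\frac{m(2z+1)}{z+m-2}\,e^{(2z-3)u}+b_1(z)e^{(z-1)u}+b_2(z)e^{(z-1-m)u}+O(|z|^2),
\]
where $b_1(z),b_2(z)=O(|z|^2)$. The leading coefficient has modulus at least $m$, since $|z+m-2|\le2|z|\le|2z+1|$. Integrating against $f$ gives
\begin{equation}\label{eq:halve}
|G(2z-3)|\le C|z|^2\big(1+|G(z-1)|+|G(z-1-m)|\big)
\end{equation}
whenever $\Re z\ge m+3$ and $|z|\le\omega/2$.

Let $Y(\varrho)=1+\max_{|\zeta|\le\varrho}|G(\zeta)|$. Suppose that $6\le\varrho\le\omega/2$ and $|\zeta|\le\varrho$. If $\Re\zeta\le2m+3$, then $|G(\zeta)|\le C$. Otherwise \eqref{eq:halve} applies to $z=(\zeta+3)/2$, and both $|z-1|$ and $|z-1-m|$ are at most $|z|\le3\varrho/4$. Hence $Y(\varrho)\le C\varrho^2\,Y(3\varrho/4)$. Iterating $O(\log\omega)$ times gives
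\begin{equation}\label{eq:quasi}
|G(\zeta)|\le e^{C\log^2\omega},\qquad |\zeta|\le\omega/2 .
\end{equation}

\medskip\noindent\emph{Step 4: recovering the history.}
We have $|G|\le T_0$ on $\Re\zeta\le0$. In the right half-disc of radius $\omega/2$, the semicircle has harmonic measure at most $C\Re\zeta/\omega$ as seen from a point with $|\zeta|\le\omega/4$. By \eqref{eq:quasi} and subharmonicity, $|G(\zeta)|\le C$ when $|\zeta|\le\omega/4$ and $\Re\zeta\le\sqrt\omega$. Cauchy's estimate on discs of radius $\sqrt\omega$ then gives
\[
|G^{(k)}(\mathrm i\nu)|\le C\omega^{-k/2},\qquad -\omega/8\le\nu\le\omega/8,\quad 0\le k\le6 .
\]
By Fourier inversion,
\[
(f*\varphi_\omega)'(u)=-\frac{\mathrm i}{2\pi}\int\nu\,G(\mathrm i\nu)\,\hat\varphi(\nu/\omega)\,e^{-\mathrm i\nu u}\,d\nu .
\]
The sixth derivative of $\nu G(\mathrm i\nu)\hat\varphi(\nu/\omega)$ is $O(\omega^{-2})$ and is supported in $|\nu|\le\omega/8$. Six integrations by parts therefore give $|(f*\varphi_\omega)'(u)|\le C/(\omega u^6)$.

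Let $f'$ denote the derivative of $f$ on $(0,T_0)$, extended by zero. Then
\begin{equation}\label{eq:fprime}
f'=\Big(\frac1\eta-\frac1{\eta^*}\Big)S+\Big(\frac1{\eta^*}+2m\Big)f,
\end{equation}
where the histories are evaluated at $T_0-u$. In particular $\operatorname{Var}(f')\le C$. Since $f(T_0)=0$, we have
\[
(f*\varphi_\omega)'=f'*\varphi_\omega+f(0)\varphi_\omega .
\]
Also $|\varphi_\omega(u)|\le C/(\omega u^2)$, and $T_0-T\ge c$. So \eqref{eq:jackson} yields
\[
\int_{T_0-T}^{T_0}|f'(u)|\,du\le C/\omega .
\]
It follows that $|f|\le C/\omega$ on the same interval. As $S\ge c$, equation \eqref{eq:fprime} gives $\|1/\eta-1/\eta^*\|_{1,T}\le C/\omega$. Hence $\|\eta-\eta^*\|_{1,T}\le C/J$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:IM}]
For $\vartheta\in U$, the lower bound follows from parts (a) and (c) of Theorem~\ref{thm:lower}. It remains valid when $\vartheta$ is unknown. For the upper bound, use the estimator from the proof of Theorem~\ref{thm:MI} with $\mathbf J=(2,J)$, minimizing over $\cF\times V$. A known $\vartheta$ is the case $V=\{\vartheta\}$. The bounds of Lemma~\ref{lem:anc} are uniform over $V$. So the same argument, with Lemma~\ref{lem:stabIM} in place of Lemma~\ref{lem:stabMI}, bounds the error by $C/J$.

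Now suppose that $m(N_A-1)=0$. An admissible polynomial of degree at most two in $x$ is the sum of two parts. The first is admissible and has degree at most one in $x$, so its bracket does not depend on $\eta$. The second is a linear combination of the products of $x(1-x)$ with $1,y,\psi_2(y),\psi_3(y),\dots$. By \eqref{eq:exact}, only the first four of these products can have a nonzero bracket. Hence the spectra of all samples $(2,n)$ depend on $\eta$ through the same four continuous functionals. Lemma~\ref{lem:BU} with $D=4$, together with \eqref{eq:lecam}, gives $\cR((2,n),s)\ge c$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:ident}]
Formula \eqref{eq:exact} holds for any measurable $\eta$ bounded away from zero. Suppose that two such histories have the same spectra. Since $\ip{\psi_2(y)}$ is positive and does not depend on the history, \eqref{eq:bracket} shows that they have the same $\Lambda$. They therefore have the same brackets in \eqref{eq:exact}, and $\Phi(j)=0$ for all $j\ge4$.

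Step 3 above uses only the smallness of $\Phi$ at the integers and the bound $|f|\le1$. So \eqref{eq:quasi} holds for all large $\omega$, and $G$ has exponential type zero. By the Paley--Wiener theorem, $f=0$. Thus $R=R^*$ on $[0,T_0]$, and $\eta=\eta^*$ almost everywhere there.
\end{proof}

\begin{thebibliography}{99}

\bibitem{BG} S. Baharian and S. Gravel (2018). On the decidability of population size histories from finite allele frequency spectra. \emph{Theor. Popul. Biol.} 120, 42--51.

\bibitem{BS} A. Bhaskar and Y. S. Song (2014). Descartes' rule of signs and the identifiability of population demographic models from genomic variation data. \emph{Ann. Statist.} 42, 2469--2493.

\bibitem{BM} E. Bierstone and P. D. Milman (1988). Semianalytic and subanalytic sets. \emph{Publ. Math. IH\'ES} 67, 5--42.

\bibitem{DHM} R. A. DeVore, R. Howard and C. Micchelli (1989). Optimal nonlinear approximation. \emph{Manuscripta Math.} 63, 469--478.

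\bibitem{evans} S. N. Evans, Y. Shvets and M. Slatkin (2007). Non-equilibrium theory of the allele frequency spectrum. \emph{Theor. Popul. Biol.} 71, 109--119.

\bibitem{gutenkunst} R. N. Gutenkunst, R. D. Hernandez, S. H. Williamson and C. D. Bustamante (2009). Inferring the joint demographic history of multiple populations from multidimensional SNP frequency data. \emph{PLoS Genet.} 5, e1000695.

\bibitem{JP} J. E. Johndrow and J. A. Palacios (2019). Exact limits of inference in coalescent models. \emph{Theor. Popul. Biol.} 125, 75--93.

\bibitem{jouganous} J. Jouganous, W. Long, A. P. Ragsdale and S. Gravel (2017). Inferring the joint demographic history of multiple populations: beyond the diffusion approximation. \emph{Genetics} 206, 1549--1567.

\bibitem{KMRR} J. Kim, E. Mossel, M. Z. R\'acz and N. Ross (2015). Can one hear the shape of a population history? \emph{Theor. Popul. Biol.} 100, 26--38.

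\bibitem{KKMMR} Y. Kim, F. Koehler, A. Moitra, E. Mossel and G. Ramnarayan (2018). How many subpopulations is too many? Exponential lower bounds for inferring population histories. arXiv:1811.03177.

\bibitem{kimura} M. Kimura (1955). Solution of a process of random genetic drift with a continuous model. \emph{Proc. Natl. Acad. Sci. USA} 41, 144--150.

\bibitem{LT} B. Legried and J. Terhorst (2022). Rates of convergence in the two-island and isolation-with-migration models. \emph{Theor. Popul. Biol.} 147, 16--27.

\bibitem{levin} B. Ya. Levin (1980). \emph{Distribution of Zeros of Entire Functions}, revised edition. American Mathematical Society.

\bibitem{mandache} N. Mandache (2001). Exponential instability in an inverse problem for the Schr\"odinger equation. \emph{Inverse Problems} 17, 1435--1444.

\bibitem{MFP} S. Myers, C. Fefferman and N. Patterson (2008). Can one learn history from the allelic spectrum? \emph{Theor. Popul. Biol.} 73, 342--348.

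\bibitem{NW} R. Nielsen and J. Wakeley (2001). Distinguishing migration from isolation: a Markov chain Monte Carlo approach. \emph{Genetics} 158, 885--896.

\bibitem{notohara} M. Notohara (1990). The coalescent and the genealogical process in geographically structured population. \emph{J. Math. Biol.} 29, 59--75.

\bibitem{rosen} Z. Rosen, A. Bhaskar, S. Roch and Y. S. Song (2018). Geometry of the sample frequency spectrum and the perils of demographic inference. \emph{Genetics} 210, 665--682.

\bibitem{rudin} W. Rudin (1987). \emph{Real and Complex Analysis}, third edition. McGraw-Hill.

\bibitem{TS} J. Terhorst and Y. S. Song (2015). Fundamental limits on the accuracy of demographic inference based on the sample frequency spectrum. \emph{Proc. Natl. Acad. Sci. USA} 112, 7677--7682. arXiv:1505.04228.

\end{thebibliography}
\end{document}
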